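# Default Reactions and the Price of Interrupted Deliberation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dearden and Boutilier showed that an exact abstraction of a Markov decision process, with reward span $\delta$ and discount factor $\beta$, yields a policy that loses at most $B=\beta\delta/(1-\beta)$. They proposed using this policy as a set of default reactions, to be improved whenever there is time to deliberate. We determine how far this improvement can go when the default must be executed at every interrupted stage. Call an agent *$\lambda$-improving* if, after every history, it would lose at most $B/\lambda$ were there no further interruptions. For each $\lambda>1$, the best bound on loss under interruptions that such agents can guarantee, over all problems and discount factors, is exactly $(e^{\lambda-1}/\lambda)B$. The lower bound is approached as $\beta\to1$. It holds for agents with unlimited memory and computation, even if interruptions are rare and independent. The matching agent is randomized and has one bit of memory, but its computation at uninterrupted stages is not restricted. For deterministic agents, and for stationary ones, any fixed $\lambda>1$ forces a worst-case loss of order $B/(1-\beta)$ as $\beta\to1$. We also find the exact worst-case loss of Dearden and Boutilier's search procedure for every sequence of search depths.

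**Keywords:** Planning, abstraction, anytime search, execution, interruption, lower bounds, Markov decision processes

## 1 Introduction

An agent that plans while it acts needs something to do when there is no time to plan. Dearden and Boutilier [1] proposed an attractive answer for Markov decision processes (MDPs). One deletes the less important atoms from the problem description and solves the resulting abstract MDP off-line. The abstract policy is executable, and its loss is at most an easily computed quantity $B$. At execution time it supplies *default reactions*, which the agent replaces with the results of search whenever time permits.

Each half of this architecture is sound. The default loses at most $B$, and search to any fixed depth satisfies a bound at least as good. No bound is given in [1] for their combination, and there is a difficulty. Deliberation may reveal that a costly detour is worth taking, for a reason that the abstraction hides. If the agent is interrupted halfway, the default abandons the detour. When deliberation resumes, the detour is again worth taking, and the agent pays for it again.

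A better designed agent might take this risk into account. We ask how much any design can achieve. The agent must improve the bound $B$ by a factor $\lambda$: at every point of execution, its expected loss from then on must be at most $B/\lambda$ if it is left undisturbed. Subject to this requirement, it should lose as little as possible when interruptions do occur. Our main result is that the best guarantee valid for all problems and discount factors is $\Lambda B$, where

$$\Lambda=\frac{e^{\lambda-1}}{\lambda}.$$

Halving the bound is cheap, since $\Lambda\approx1.36$ for $\lambda=2$. A tenfold improvement, with a sufficiently long horizon, exposes the agent to about 810 times the bound it would have had by never deliberating.

It matters that the improvement is required at every point. If it were required only at the start, an agent could act optimally until its first interruption and then never deliberate again. The bound of [1] holds at every point of execution, and we ask the same of its replacement.

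The closest earlier work is that of Grand-Clément and Pauphilet [3] on recommendations that are sometimes overridden by a baseline policy. They show that such a mixture can be worse than both of its components, so that qualitative observation is not new here. They also show that stationary deterministic recommendations are optimal for a given level of adherence, including an adversarial one. We require two guarantees from the same agent, and find that neither stationary nor deterministic agents then suffice. Our model of interruption resembles that of Orseau and Armstrong [8], who study its effect on learning. Trade-offs between a favorable-case and a worst-case guarantee are familiar from algorithms with predictions [9], and have been studied for MDPs by Li et al. [7]. There the advice is unreliable and the agent chooses when to fall back. Here deliberation is reliable and the fallback is imposed. Lookahead has been analyzed at a fixed depth in real-time dynamic programming [2], and at state-dependent depths in policy iteration [10]. To our knowledge, neither the trade-off above nor the exact loss from executing searches of varying depth has been determined before.

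In Section 2, we describe abstract MDPs and interruptions. In Section 3, we analyze the search procedure of [1]. Its worst-case loss is determined by how much its search frontier moves back and forth, and can be as large as $B/(1-\beta^2)$.

Section 4 contains the main result. We construct a domain that forces a loss approaching $\Lambda B$ on every $\lambda$-improving agent, and then an agent that never loses more. In Section 5, we show that this agent needs both its randomness and its one bit of memory. Section 6 describes some open questions.

## 2 Abstract Policies and their Execution

### 2.1 Abstract MDPs

We consider finite MDPs with transition probabilities $\Pr(s'|a,s)$, state rewards $R(s)$ and discount factor $0<\beta<1$. We write $V^*$ for the optimal value function, $H=1/(1-\beta)$ for the effective horizon, and $x_+=\max\{x,0\}$.

The *loss* of a behavior started at $s_0$ is $V^*(s_0)-\mathbb E\sum_t\beta^tR(s_t)$. The *gap* of action $a$ at $s$ is

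$$g(s,a)=V^*(s)-R(s)-\beta\sum_{s'}\Pr(s'|a,s)V^*(s')\ \ge 0 .$$

By telescoping, every behavior satisfies

$$\text{loss}=\mathbb E\sum_{t\ge0}\beta^t g(s_t,a_t).\tag{1}$$

An *exact abstraction* is a partition of the states into clusters such that, for each action, the probability of entering a given cluster depends only on the current cluster. The abstract reward $\widetilde R$ is the midpoint of the range of $R$ on each cluster. The *span* $\delta$ is the greatest length of such a range, and we assume $\delta>0$. Let $\widetilde V$ be the optimal abstract value function and $\pi$ an optimal abstract policy, both viewed as functions of the concrete state. A *problem* is an MDP together with an exact abstraction and a choice of $\pi$. Theorem 3.9 of [1] states that

$$0\le V^*(s)-V_\pi(s)\le B:=\frac{\beta\delta}{1-\beta}\qquad\text{for all }s.\tag{2}$$

In each of our examples, a state consists of a *position* and some *hidden* atoms, and the next position depends only on the position and the action. Clustering by position is therefore exact. It is also the abstraction that the algorithm of [1] produces when the atoms encoding the position are declared immediately relevant and are updated by their own action aspect.

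### 2.2 Interruptions

At each stage, an *interruption rule* decides whether the agent has time to deliberate. If the stage is interrupted, the default $\pi(s_t)$ is executed. Otherwise the agent chooses the action.

A *history* lists the states, actions and interruptions so far, ending with the current state. An interruption rule may be any randomized function of the history. An *agent* maps histories to distributions over actions. It knows the problem, and we place no limit on its computation. Agents with private random memory are included, by conditioning on the history. A history is *possible* if it has positive probability for some start state and some interruption rule.

**Definition 2.1** The *residual loss* at a history $h$ ending in $s_t$ is

$$V^*(s_t)-\mathbb E\Big[\sum_{\tau\ge t}\beta^{\tau-t}R(s_\tau)\,\Big|\,h\Big],$$

computed on the assumption that no stage from $t$ onward is interrupted. For $\lambda\ge1$, an agent is *$\lambda$-improving* if its residual loss is at most $B/\lambda$ at every possible history. Its *worst-case loss* is the supremum of its loss over all start states and interruption rules.

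Judging an agent by its value from the current history is standard in the study of exploration [4]. A stationary policy is $\lambda$-improving exactly when it satisfies (2) with $B/\lambda$ in place of $B$.

**Proposition 2.1** *Every $\lambda$-improving agent has worst-case loss at most $HB$.*

**Proof** By (1) and (2), the gap at an interrupted stage is at most $B$. The expected gap at any other stage is at most the residual loss. Now apply (1). ■

The question is whether the factor $H$ can be removed, and what must replace it.

## 3 Search with Varying Depth

The online procedure of [1, Section 4] builds a decision tree at the current state and evaluates its leaves with $\widetilde V$. Let $V_0=\widetilde V$, let

$$V_{j+1}(s)=R(s)+\beta\max_a\sum_{s'}\Pr(s'|a,s)V_j(s'),$$

and let $V_\infty=V^*$. Search to depth $d\ge1$ selects an action attaining the maximum in the definition of $V_d(s)$. Since the abstraction is exact, depth 1 selects an optimal abstract action, which we take to be $\pi(s)$. An interruption is thus a search of depth 1.

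Exactness also gives $V_1-V_0=R-\widetilde R$. By contraction, $\|V_{j+1}-V_j\|_\infty\le\beta^j\delta/2$, and hence

$$\|V_i-V_j\|_\infty\le\tfrac12\delta H\,|\beta^i-\beta^j|.\tag{3}$$

Suppose that depth $d_t\in\{1,2,\ldots,\infty\}$ is used at stage $t$. We call $f_t=t+d_t$ the *frontier*. The search sees true rewards before stage $f_t$ and abstract rewards from then on.

**Theorem 3.1** *If the depths are chosen by any randomized function of the past and the current state, the loss is at most*

$$\delta H\;\mathbb E\sum_{t\ge0}\big(\beta^{f_t}-\beta^{f_{t+1}}\big)_+ .$$

*For every $\beta$, $\delta$ and fixed sequence of depths, this is the supremum of the loss over all problems and start states. Deterministic problems with two actions and one hidden atom suffice.*

**Proof** Put $d_{-1}=f_{-1}=\infty$ and $\Delta_t=\frac12\delta H|\beta^{f_t}-\beta^{f_{t-1}}|$. The sequence $\beta^{f_t}$, $t\ge-1$, starts at 0 and tends to 0, so its total increase equals its total decrease. The stated bound therefore equals $\mathbb E\sum_{t\ge0}\Delta_t$.

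For the upper bound, let $G_t=\sum_{\tau<t}\beta^\tau R(s_\tau)$ and define

$$X_t=G_t+\beta^tV_{d_t}(s_t),\qquad Y_t=G_t+\beta^tV_{d_{t-1}-1}(s_t).$$

The choice of action gives $\mathbb EY_{t+1}=\mathbb EX_t$, and (3) gives $Y_t-X_t\le\Delta_t$. Also $Y_0=V^*(s_0)$, and $Y_t$ converges boundedly to the total reward. Summing over $t$ proves the bound.

For the lower bound, fix $n\ge1$ and $\varepsilon>0$. The positions form a main road $0,\ldots,n$, with a side road leaving each of its positions. One action continues along the main road and the other exits; at $n$, both exit. Each side road is a sufficiently long finite path ending in a self-loop. The agent starts at position 0. Let $\omega_j$ be the trajectory that exits at stage $j$.

A hidden atom $Z$ adds $\delta/2$ to the reward when true and subtracts $\delta/2$ when false. It is false on the main road. At a stage $\tau>j$ of $\omega_j$, it is true exactly when $\tau<f_{j-1}$. The abstract reward is zero, except for an amount $b_j$ at the first position of side road $j$.

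Let $W_t(\omega)$ be the discounted reward of $\omega$, counting $R$ before stage $f_t$ and $\widetilde R$ from then on. Thus $W_{-1}$ is the true return. At position $t$ of the main road, search takes the next action of a trajectory among $\omega_t,\ldots,\omega_n$ that maximizes $W_t$. Set $b_0=0$, and choose $b_1,\ldots,b_n$ in turn so that

$$W_t(\omega_{t+1})=W_t(\omega_t)+\varepsilon\qquad(0\le t<n).$$

The agent then never exits early, and follows $\omega_n$.

We claim that $W_{t-1}(\omega_t)-W_t(\omega_t)=\Delta_t$. If $f_{t-1}<f_t$, then $Z$ is false on $\omega_t$ throughout $[f_{t-1},f_t)$, and only $W_t$ counts this. If $f_t<f_{t-1}$, then $Z$ is true throughout $[f_t,f_{t-1})$, and only $W_{t-1}$ counts this. Equal frontiers give a difference of zero. This proves the claim.

Finally, $Z$ is false on $\omega_n$ from stage $f_{n-1}$ onward, so

$$W_{-1}(\omega_n)\le W_{n-1}(\omega_n)=W_{-1}(\omega_0)-\sum_{t<n}\Delta_t+n\varepsilon .$$

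The loss is therefore at least $\sum_{t<n}\Delta_t-n\varepsilon$. Let $\varepsilon\to0$ and then $n\to\infty$. ■

For a constant depth, the upper bound is a Bellman residual bound of the kind given by Williams and Baird [11]. The example, in which each decision abandons the previous plan, is in the spirit of those used for time-inconsistent planning [6].

**Corollary 3.2**

*(a) If the initial depth is $d_0$ and the depth never falls by more than one per stage, the loss is at most $\beta^{d_0-1}B$. In particular, search to a fixed depth $D$ is $\beta^{1-D}$-improving.*

*(b) If the depth may vary arbitrarily between $d$ and $D$, where $1\le d<D\le\infty$, the supremum of the loss is*

$$\frac{\beta^{d-1}-\beta^{D}}{1-\beta^2}\,B .$$

*The sequence $d,D,d,D,\ldots$ is a worst case.*

**Proof** In (a), the frontier never retreats, so the sum in Theorem 3.1 telescopes.

For (b), write the sum as $\sum_t\beta^t(u_t-\beta u_{t+1})_+$, where $u_t=\beta^{d_t}$. It is convex in each $u_t$ and has uniformly small tails, so we may assume $u_t\in\{\beta^d,\beta^D\}$. Let $A=(\beta^d-\beta^{D+1})/(1-\beta^2)$, and put $v(\beta^d)=A$ and $v(\beta^D)=\beta A$. Since $D\ge d+1$, we have $\beta^D\le\beta^{d+1}\le\beta A$. In each of the four cases this gives

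$$(u-\beta u')_++\beta v(u')\le v(u).$$

The sum is therefore at most $A$, and the alternating sequence attains $A$. ■

For example, take the discount factor $0.95$ used in [1]. Search to depth 4 at every stage loses at most $0.86B$. If the depth varies between 1 and 4, the loss can be $1.9B$. With no upper limit on the depth, it can exceed $10B$.

## 4 The Price of Improving Default Reactions

Search does badly because it will repeat a failed investment indefinitely. A better agent would eventually give up. However, a $\lambda$-improving agent cannot simply decide to give up, because its residual loss must remain small while it is doing so. We now construct a domain in which this makes giving up exponentially unlikely.

### 4.1 The LOCK Domain

The agent may buy a ticket that allows it one attempt at a lock. Opening the lock earns a prize that the abstraction ignores. The price of the ticket rises each time the agent declines it, and when the price reaches the value of the prize the sale closes forever. After an attempt, the sale starts again at the lowest price. The lock is easy to open for an agent that is not interrupted.

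The parameters are integers $m,k\ge1$, a power of two $N\ge2$, and a starting price $c\in(0,1)$. Put

$$M=m+k-1,\qquad w=\frac{1-c}{m},\qquad c_j=c+jw,\qquad\delta=\frac{1-\beta}{\beta}.$$

Thus $c_m=1$ and $B=1$. The actions are *Buy* and $\mathit{Try}_1,\ldots,\mathit{Try}_N$. Positions change as follows.

| Position | Action | Next position |
|---|---|---|
| $\mathit{Offer}_i$, $0\le i<m$ | *Buy* | $\mathit{Ticket}_{i,i+1}$ |
| $\mathit{Offer}_i$, $0\le i<m$ | any other | $\mathit{Offer}_{i+1}$ |
| $\mathit{Offer}_m$ (sale closed) | any | $\mathit{Offer}_m$ |
| $\mathit{Ticket}_{j,i}$, $i<M$ | any | $\mathit{Ticket}_{j,i+1}$ |
| $\mathit{Ticket}_{j,M}$ | any | $\mathit{Offer}_0$ |

The positions $\mathit{Ticket}_{j,i}$ with $m\le i\le M$ form the *lock*. There are three hidden variables.

- *Key*, encoded by $\log_2N$ atoms, is redrawn uniformly from $\{1,\ldots,N\}$ at every transition. A *mistake* is an action at the lock other than $\mathit{Try}_{\mathit{Key}}$.
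- *Ok* is made true by every action at an offer, and false by a mistake.
- *Won* becomes true, permanently, when $\mathit{Try}_{\mathit{Key}}$ is executed at $\mathit{Ticket}_{j,M}$ while *Ok* holds.

The reward is $\delta$ if *Won* holds and 0 otherwise, less the price $c_j$ at position $\mathit{Ticket}_{j,M}$. The span is therefore $\delta$. Seen from the last lock position, the prize is worth $\beta\delta H=1$.

When *Won* is false, substitution in the optimality equations gives

$$V^*(\mathit{Offer}_i)=\beta^{M-i}(1-c_i),\qquad
V^*(\mathit{Ticket}_{j,i})=\begin{cases}\beta^{M-i}(1-c_j)&\text{if }\mathit{Ok},\\ \beta^{M-i}\big(\beta^{M+1}(1-c)-c_j\big)&\text{otherwise.}\end{cases}$$

So, while *Won* is false, declining offer $i<m$ has gap $\beta^{M-i}w$. A first mistake at $\mathit{Ticket}_{j,i}$ has gap $\beta^{M-i}(1-\beta^{M+1}(1-c))\ge\beta^{M-i}c$.

### 4.2 A Lower Bound for All Agents

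The process starts at $\mathit{Offer}_0$ with *Won* false. We divide time into *rounds* of $M+1$ stages, and call a possible history *live* if it ends at the start of a round, at $\mathit{Offer}_0$, with *Won* false.

Fix a $\lambda$-improving agent and a live history. Suppose that the next $m$ stages are not interrupted. Let $J$ be the number of offers declined in this round, and let $q=\Pr(J=m)$ be the probability that the agent gives up. Define

$$\Gamma=\max_{0\le i<m}\;w(m-i)\,(1+\lambda\beta^Mw)^i .$$

**Lemma 4.1** $\;w\,\mathbb EJ\ge q\,\Gamma$.

**Proof** Let $\sigma_i=\mathbb E(J-i)_+$. If $J\ge i$, where $i<m$, the agent reaches a possible history ending at $\mathit{Offer}_i$. Each offer declined from then on in this round contributes $\beta^{M-i}w\ge\beta^Mw$ to the residual loss there. That loss is at most $1/\lambda$. Averaging over these histories gives

$$\beta^Mw\,\sigma_i\le\Pr(J\ge i)/\lambda .$$

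Hence, for $1\le i<m$,

$$\sigma_{i-1}=\sigma_i+\Pr(J\ge i)\ge(1+\lambda\beta^Mw)\,\sigma_i .$$

The result follows from $\sigma_0=\mathbb EJ$ and $\sigma_i\ge(m-i)q$. ■

Thus, for each unit of probability with which it gives up, the agent must waste $\Gamma$ on rising prices. Mostly it declines some offers and then has to buy anyway.

We use two interruption rules, both independent of the agent's behavior. For each, let $\alpha$ be the probability that the first $m$ stages of a round are uninterrupted. Let $\theta$ be a lower bound on the probability that an attempt at the lock contains a mistake. Since the default does not read the freshly drawn key, an interrupted lock stage is a mistake with probability at least $1-1/N$.

- The *periodic rule* interrupts the last stage of each round. Here $\alpha=1$ and $\theta=1-1/N$.
- The *random rule* interrupts each stage independently with probability $r$. Here $\alpha=(1-r)^m$ and $\theta=1-(1-r(1-1/N))^k$.

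**Lemma 4.2** *Under either rule, every $\lambda$-improving agent loses at least*

$$\beta^M\min\Big\{\alpha\Gamma,\ \frac{\alpha\theta c}{1-\alpha\theta\beta^{M+1}}\Big\}.\tag{4}$$

**Proof** Let $\beta^M\ell$ be the infimum, over live histories, of the expected loss from that history onward under the rule. Then $0\le\ell<\infty$.

Consider any live history. With probability $\alpha$ the next $m$ stages are uninterrupted. Conditionally on this, $J$ has the distribution considered in Lemma 4.1. Discounted to the start of the round, the declined offers contribute gaps totaling $\beta^MwJ$. With conditional probability at least $(1-q)\theta$, the agent buys and then makes a mistake. This contributes at least $\beta^Mc$, and leads to another live history $M+1$ stages after the first.

All other gaps are nonnegative. By (1), the loss from our history, divided by $\beta^M$, is at least

$$\alpha\Big[w\,\mathbb EJ+(1-q)\,\theta\,(c+\beta^{M+1}\ell)\Big].\tag{5}$$

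By Lemma 4.1, the bracket is at least a convex combination of $\Gamma$ and $\theta(c+\beta^{M+1}\ell)$. Taking the infimum over live histories gives

$$\ell\ge\min\{\alpha\Gamma,\ \alpha\theta(c+\beta^{M+1}\ell)\}.$$

Solving for $\ell$ gives (4), since the initial history is live. ■

**Theorem 4.3** *Let $\lambda>1$ and $\Lambda=e^{\lambda-1}/\lambda$.*

*(a) For every $\varepsilon>0$ there is an $r_0>0$ with the following property. For each $r\in(0,r_0]$ and all $\beta$ sufficiently close to 1 (depending on $\lambda$, $\varepsilon$ and $r$), there is a problem with three hidden atoms, and a start state, at which every $\lambda$-improving agent loses at least $(\Lambda-\varepsilon)B$ when stages are interrupted independently with probability $r$.*

*(b) If $\lambda\ge2$ is an integer and $H\ge\lambda^2e^\lambda$, there is a problem in which every $\lambda$-improving agent has worst-case loss at least $\Lambda B/9$.*

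**Proof** (a) Choose $c\in(0,1-1/\lambda)$ so small that $e^{\lambda(1-c)-1}/\lambda>\Lambda-\varepsilon$. Let $\Gamma_1$ denote $\Gamma$ with $\beta^M$ replaced by 1. For $i=\lfloor(1-c-1/\lambda)/w\rfloor$, we have $w(m-i)\ge1/\lambda$, and $(1+\lambda w)^i\to e^{\lambda(1-c)-1}$ as $m\to\infty$. We can therefore fix $m$ with $\Gamma_1>\Lambda-\varepsilon$.

As $\alpha$, $\theta$ and $\beta^{M+1}$ tend to 1, the second term in (4) diverges, so (4) tends to $\Gamma_1$. Hence there is a $\gamma\in(0,1)$ such that (4) exceeds $\Lambda-\varepsilon$ whenever all three are at least $\gamma$. Choose $r_0$ with $(1-r_0)^m\ge\gamma$. Given $r\le r_0$, take $N=2$, and take $k$ so large that $\theta\ge\gamma$. Any $\beta$ with $\beta^{M+1}\ge\gamma$ now suffices.

(b) Use the periodic rule with $k=1$, $c=1/\lambda$ and $M=m=\lambda^2-\lambda$. Then $w=\lambda^{-2}$, and $\beta^M\ge1-M/H\ge1-e^{-\lambda}$. Taking $i=\lambda^2-2\lambda$ and using $\ln(1+x)\ge x-x^2/2$ gives

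$$\Gamma\ge\frac1\lambda\exp\big((\lambda-2)\beta^M-\tfrac12\big)\ge\frac{e^{\lambda-3}}{\lambda}=e^{-2}\Lambda .$$

As $N\to\infty$, the second term in (4) tends to $c/(1-\beta^{M+1})\ge cH/(M+1)\ge e\Lambda$. For large $N$, (4) is therefore at least $(1-e^{-2})e^{-2}\Lambda>\Lambda/9$. ■

The proof uses only one fact about the default: it is unlikely to name the current key. So the theorem also holds if the agent may reprogram its reactions as it goes, provided that they do not read the current hidden atoms. Nor does a bounded cache of concrete states and their best actions help. With $C$ cached states, an interrupted stage names the key with probability at most $(C+1)/N$, and we need only enlarge $N$.

### 4.3 A Matching Agent

Lemma 4.1 suggests how an agent should behave. After an interruption it should stay with the default for as long as its guarantee allows, and return to optimal behavior at a random time. The use of a randomized commitment time is familiar from rent-or-buy problems [5]. Here its distribution must adapt to the stochastic trajectory of the default.

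Scale the rewards so that $B=1$. Let $P$ be the transition operator of $\pi$, let $g(s)=g(s,\pi(s))$, and let $U=V^*-V_\pi$. Then $U=g+\beta PU$ and $0\le U\le1$. Define functions $y$ and $z$ on states by

$$y=\min\{1/\lambda,\ g+\beta Py\},\qquad z=g+\beta Py .$$

The first equation has a unique solution, since its right-hand side is a contraction. Iterating from 0 shows that $0\le y\le z\le U$. Put $p(s)=1$ if $z(s)\le1/\lambda$, and $p(s)=1/(\lambda z(s))$ otherwise. Thus $y=pz$.

The agent is always either *hesitant* or *committed*.

1. It is hesitant initially, and after every interrupted stage.
2. If it is hesitant at an uninterrupted stage in state $s$, then with probability $p(s)$ it executes $\pi(s)$ and remains hesitant. Otherwise it executes an optimal action and becomes committed.
3. If it is committed at an uninterrupted stage, it executes an optimal action and remains committed.

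**Theorem 4.4** *For every problem, every $\beta$ and every $\lambda\ge1$, this agent is $\lambda$-improving and has worst-case loss at most $\Lambda B$.*

**Proof** Without further interruptions, a committed agent loses nothing. The loss of a hesitant agent is the unique solution of $x=p(g+\beta Px)$, which is $y\le1/\lambda$. So the agent is $\lambda$-improving.

For the worst-case loss, let $\phi(x)=\Lambda(1-e^{-\lambda x})$ and define

$$\psi=y+\phi(U-y),\qquad\chi=z+\phi(U-z).$$

We establish three inequalities.

First, $\phi$ is concave, $\phi(0)=0$, and $\beta P(U-y)=U-z$. Jensen's inequality, with mass $1-\beta$ placed at 0, gives

$$g+\beta P\psi\le\chi.\tag{6}$$

Second, since $U\le1$, every $x$ satisfies $\Lambda e^{-\lambda(U-x)}\ge e^{\lambda x-1}/\lambda\ge x$. Taking $x=y$ and $x=z$ gives

$$\psi\le\Lambda,\qquad\chi\le\Lambda.\tag{7}$$

Third, we claim that

$$p\chi+(1-p)\Lambda\le\psi.\tag{8}$$

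If $z\le1/\lambda$, then $p=1$ and $y=z$, so equality holds. Otherwise $y=1/\lambda$ and $p=1/(\lambda z)\ge e^{1-\lambda z}$, so

$$p\chi+(1-p)\Lambda=y+\Lambda-p\Lambda e^{-\lambda(U-z)}\le y+\Lambda-\Lambda e^{1-\lambda U}=\psi .$$

Note that (7) and (8) imply $\chi\le\psi$.

Let $\Phi_t=\psi(s_t)$ if the agent is hesitant at stage $t$, and $\Phi_t=\Lambda$ if it is committed. Consider the expectation of $g(s_t,a_t)+\beta\Phi_{t+1}$, given the history, the agent's mode, and whether stage $t$ is interrupted.

- At an interrupted stage it is at most $\chi(s_t)\le\Phi_t$, by (6).
- At an uninterrupted hesitant stage it is at most $p\chi+(1-p)\beta\Lambda\le\Phi_t$, by (6) and (8).
- At an uninterrupted committed stage it is $\beta\Lambda\le\Phi_t$.

Multiply by $\beta^t$, take expectations and sum. By (1), the loss is at most $\psi(s_0)\le\Lambda$. ■

This proof uses the abstraction only through (2). It therefore applies to any stationary default whose loss is at most $B$ at every state, including those obtained by the inexact abstraction of [1, Section 5].

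**Corollary 4.5** *For $\lambda>1$, the least constant $C$ such that every problem, at every discount factor, has a $\lambda$-improving agent with worst-case loss at most $CB$ is $C=e^{\lambda-1}/\lambda$.*

## 5 Restricted Agents

The agent of Theorem 4.4 uses randomness and one bit of memory. Without either one, the factor $H$ in Proposition 2.1 cannot be avoided, however slight the improvement we ask for.

### 5.1 Deterministic Agents

**Theorem 5.1** *Let $\lambda>1/\beta$ and $\varepsilon>0$. There is a problem with discount factor $\beta$ in which every deterministic $\lambda$-improving agent, whatever its memory, has worst-case loss at least*

$$\Big(\frac{\beta-1/\lambda}{1-\beta^2}-\varepsilon\Big)B .$$

**Proof** Use the LOCK domain with $m=k=1$, the periodic rule, and $0<c<1-1/(\beta\lambda)$. Declining the only offer has gap $\beta(1-c)>1/\lambda$. A deterministic $\lambda$-improving agent must therefore buy at every live history, so $q=0$. Now (5) gives $\ell\ge\theta(c+\beta^2\ell)$, and the loss is at least $\beta\theta c/(1-\theta\beta^2)$. Let $N\to\infty$ and $c\to1-1/(\beta\lambda)$. ■

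Consider the agent that searches to depth $D\ge3$ whenever it is not interrupted. By Corollary 3.2, it is $\lambda$-improving for $\lambda=\beta^{1-D}$, and loses at most $B(1-\beta/\lambda)/(1-\beta^2)$. This exceeds the limit of the bound in Theorem 5.1 by $B(1+1/\lambda)/(1+\beta)\le B$. So, in the worst case over problems, the procedure of [1] is within an additive $B$ of the best deterministic agent with the same guarantee.

### 5.2 Stationary Agents

An agent is *stationary* if its action distribution depends only on the current state. Such an agent can still give up at random, so the LOCK domain does not defeat it. We use instead a ladder on which retreat is reversible. The tolls on the ladder decrease so that an agent able to climb it economically will almost never fall far down.

**Theorem 5.2** *For every $\lambda>1$ there is a $\kappa>0$ such that, for all $\beta$ sufficiently close to 1, there is a problem in which every stationary randomized $\lambda$-improving agent has worst-case loss at least $\kappa HB$. It suffices to interrupt the agent in a single abstract state.*

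**Proof** Let $\varepsilon=(1-1/\lambda)/4$, $m=\lceil H^{2/3}\rceil$ and $\delta=(1-\beta)/\beta$, so that $B=1$. Let $N\ge H$ be a power of two.

The positions are $0,\ldots,m$, with 0 at the top. At $i\ge1$, action *Up* leads to $i-1$, and each action $\mathit{Try}_x$, $1\le x\le N$, leads to $\min\{i+1,m\}$. At 0, every action leads to 1, and $\mathit{Try}_{\mathit{Key}}$ makes *Won* true permanently. As before, *Key* is redrawn at every transition. Put $a_i=(i+1)^{-3/2}$. The reward is $\delta$ if *Won* holds and 0 otherwise, less a toll $c_i$. Here $c_i=\varepsilon a_i/3$ for $i<m$, and $c_m=0$. The tolls sum to less than $\varepsilon$.

Assume that $H$ is large enough that $\beta^m\ge1-\varepsilon$. Climbing, winning and descending shows that $V^*\ge1-3\varepsilon$ wherever *Won* is false. A stationary $\lambda$-improving agent thus has value at least $1-3\varepsilon-1/\lambda=\varepsilon$ at all such states.

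Start this agent at position $i\ge1$, with *Won* false and a uniform key. Until the time $\tau$ at which it first reaches 0, its position $X_t$ is a birth-and-death chain. Its value is at most $\mathbb E_i\beta^\tau-\mathbb E_i\sum_{t<\tau}\beta^tc_{X_t}$. Therefore

$$\mathbb E_i\beta^\tau\ge\varepsilon,\qquad\mathbb E_i\sum_{t<\tau}\beta^tc_{X_t}\le1.\tag{9}$$

In particular, 0 is reachable from every position, so $\mathbb E_i\tau$ is finite. We will bound $\mathbb E_1\tau$ independently of $\beta$.

We first remove the discounting. Since $a_m\le1-\beta$, we have $a_j\le3c_j/\varepsilon+(1-\beta)$ for all $j$. By (9), $\mathbb E_i\sum_{t<\tau}\beta^ta_{X_t}\le4/\varepsilon$. Let $C_i=\mathbb E_i\sum_{t<\tau}a_{X_t}$, and let $\zeta$ be an independent random time with $\Pr(\zeta>t)=\beta^t$. By (9), $\Pr_i(\zeta<\tau)\le1-\varepsilon$. Splitting the sum at $\zeta$ gives

$$C_i\le4/\varepsilon+(1-\varepsilon)\max_jC_j .$$

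Hence every $C_i$ is at most $K=4/\varepsilon^2$.

Let $n_i$ be the expected number of visits to $i$ before $\tau$, starting from $i$ and counting the initial visit. From $m$, the chain visits every position on its way to 0, so $\sum_{i=1}^ma_in_i=C_m\le K$. As $a_i$ is decreasing,

$$n_1+\cdots+n_i\le K(i+1)^{3/2}.\tag{10}$$

Let $u_i$ be the probability of visiting $i$ before $\tau$, starting from 1. From $i$, the chain reaches 0 without returning to $i$ with probability $1/n_i$, and in that event it does not visit $i+1$. So $u_{i+1}\le u_i(1-1/n_i)$. The Cauchy–Schwarz inequality and (10) now give

$$u_i\le\exp\Big(-\sum_{j=1}^{i-1}\frac1{n_j}\Big)\le\exp\Big(-\frac{(i-1)^2}{Ki^{3/2}}\Big).$$

Consequently

$$\mathbb E_1\tau=\sum_{i=1}^m u_in_i\le\sum_{i=1}^\infty K(i+1)^{3/2}\exp\Big(-\frac{(i-1)^2}{Ki^{3/2}}\Big)=:K'.$$

This series converges, and $K'$ depends only on $\lambda$.

Finally, start at position 0 with *Won* false and a uniform key, and interrupt exactly when the position is 0. Each visit fails to win with probability at least $1-1/H$. After a failure, the expected discount until the next visit is $\mathbb E_1\beta^{1+\tau}\ge1-(1+K')/H$. The expected discounted number of visits is therefore at least $H/(2+K')$. Each visit costs $\varepsilon/3$, the prize is worth at most 1, and $V^*\ge0$. The loss is thus at least

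$$\frac{\varepsilon H}{3(2+K')}-1 .$$

Some initial key gives at least this average loss. Take $\kappa=\varepsilon/(6(2+K'))$ and $H$ large. ■

## 6 Concluding Remarks

### 6.1 Summary

The loss bound for an abstract policy does not carry over to an agent that improves on it intermittently. For search guided by the abstract value function, we have found the exact worst case for every sequence of depths. For arbitrary agents, improving the bound by a factor $\lambda$ at every point of execution multiplies the worst-case loss by exactly $e^{\lambda-1}/\lambda$ in the limit of long horizons. This price is attained with randomization and one bit of memory. Without either, it grows linearly with the horizon.

Corollary 3.2(a) shows a way to escape the model. If the agent can store its previous search tree and consult it at the concrete level even during an interruption, its frontier need never retreat. The lower bounds concern reactions that must be chosen without that level of detail.

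### 6.2 Future Directions

We have not determined the exact trade-off at a fixed discount factor. For integer $\lambda\ge2$, Theorems 4.3 and 4.4 give it within a constant factor once $H\ge\lambda^2e^\lambda$, and Proposition 2.1 caps it at $H$. The transition between these regimes remains open.

Our matching agent uses the optimal concrete policy and the function $y$. It would be useful to know how little search is needed to approach its guarantee.

Finally, the interruptions in Theorem 5.2 depend on the abstract state. We do not know whether stationary agents suffer the same order of loss when interruptions are independent of the state.

## References

[1] Richard Dearden and Craig Boutilier. Abstraction and approximate decision-theoretic planning. *Artificial Intelligence*, 89:219–283, 1997.

[2] Yonathan Efroni, Mohammad Ghavamzadeh, and Shie Mannor. Online planning with lookahead policies. In *Advances in Neural Information Processing Systems 33*, 2020. arXiv:1909.04236.

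[3] Julien Grand-Clément and Jean Pauphilet. The best decisions are not the best advice: Making adherence-aware recommendations. arXiv:2209.01874, 2022.

[4] Sham M. Kakade. *On the Sample Complexity of Reinforcement Learning*. Ph.D. thesis, University College London, 2003.

[5] Anna R. Karlin, Mark S. Manasse, Lyle A. McGeoch, and Susan Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11:542–571, 1994.

[6] Jon Kleinberg and Sigal Oren. Time-inconsistent planning: A computational problem in behavioral economics. In *Proceedings of the Fifteenth ACM Conference on Economics and Computation*, 2014.

[7] Tongxin Li, Yiheng Lin, Shaolei Ren, and Adam Wierman. Beyond black-box advice: Learning-augmented algorithms for MDPs with Q-value predictions. In *Advances in Neural Information Processing Systems 36*, 2023. arXiv:2307.10524.

[8] Laurent Orseau and Stuart Armstrong. Safely interruptible agents. In *Proceedings of the Thirty-Second Conference on Uncertainty in Artificial Intelligence*, 2016.

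[9] Manish Purohit, Zoya Svitkina, and Ravi Kumar. Improving online algorithms via ML predictions. In *Advances in Neural Information Processing Systems 31*, 2018.

[10] Aviv Rosenberg, Assaf Hallak, Shie Mannor, Gal Chechik, and Gal Dalal. Planning and learning with adaptive lookahead. In *Proceedings of the Thirty-Seventh AAAI Conference on Artificial Intelligence*, 2023. arXiv:2201.12403.

[11] Ronald J. Williams and Leemon C. Baird. Tight performance bounds on greedy policies based on imperfect value functions. Technical Report NU-CCS-93-14, Northeastern University, 1993.
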